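# On the higher eigenvalues in one-dimensional weighted Poincaré inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on an interval with finite variance has a weight, its Stein kernel, for which linear functions saturate the weighted Poincaré inequality. The first positive eigenvalue of the associated diffusion operator is always $\lambda_1=1$. We determine how far the other eigenvalues can move. Among log-concave measures, each $\lambda_n$ with $n\ge2$ is minimal exactly for the Laplace distribution and maximal exactly for the uniform distribution. The lower bound extends, with explicit extremizers, to $s$-concave densities for all $s>-1/3$, and the upper bound $n(n+1)/2$ extends to $s\ge-2/3$. Both ranges are optimal. At the exponent $-2/3$, a family of truncated Pareto laws has the same spectrum as the uniform law. For Global Sensitivity Analysis, we deduce a sharp two-sided estimate of the gap between a total Sobol index and its derivative-based bound, and distribution-free error bounds for Poincaré chaos expansions.

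## 1. Introduction

### 1.1. Motivation

Consider a model $f(X)$ with independent inputs $X=(X_1,\dots,X_d)$, and let $X_{-i}$ denote all inputs but $X_i$. In Global Sensitivity Analysis (GSA), the influence of $X_i$ is measured by the unnormalized total Sobol index
$$D_i=\mathbb E\,\operatorname{Var}(f(X)\mid X_{-i}).$$
If the law of $X_i$ satisfies a Poincaré inequality with weight $w_i$ and constant 1, then
$$D_i\le \nu_i:=\mathbb E\big[w_i(X_i)\,(\partial_if(X))^2\big].$$
Heredia, Joulin and Roustant [9] choose the weight so that a prescribed monotonic function is the first non-trivial eigenfunction of a diffusion operator. Their default choice, the "linear standard", prescribes a linear function. The weight is then the Stein kernel of the input [6, 15], used for GSA in [16].

This construction sets $\lambda_1=1$ and gives no information on $\lambda_2,\lambda_3,\dots$. These eigenvalues matter in two places. First, [9, Proposition 4.2] shows that $\nu_i$ is close to $D_i$ when the model is nearly linear in $x_i$. A converse needs $\lambda_2$ to stay away from 1. Second, the truncation error of the Poincaré chaos expansions of [9, 14] is governed by $\lambda_n$. So we ask:

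*Once the weight has fixed the first eigenvalue, how small and how large can the others be, and for which input laws?*

Explicit spectra are known in the Pearson family. One has $\lambda_n=n$ for normal and gamma laws and $\lambda_n=n+n(n-1)/(\alpha+\beta)$ for beta laws, which leads to the refined variance bounds of Afendras and Papadatos [1]. For general operators, Bonnefont and Joulin [3] give variational formulae for $\lambda_n$, and [14] gives sufficient conditions for an eigenbasis to exist.

The only estimate we know that is uniform over log-concave measures comes from curvature. For smooth densities, the operator has Bakry–Émery curvature at least $1/2$ (Klartag [10], Kolesnikov [11]), and Milman's comparison theorem [12] then gives $\lambda_n\ge n/2$. For $n=2$ this is no better than $\lambda_2\ge\lambda_1$. Sharp bounds on eigenvalue ratios are known for regular Dirichlet problems, such as $\lambda_n/\lambda_1\le n^2$ in [2, 8], but they concern other classes of operators.

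### 1.2. Contributions and plan

Section 2 fixes the setting. Section 3 contains the main results. For every log-concave measure $\mu$ and every $n\ge2$, they give
$$\Lambda_n\le\lambda_n(\mu)\le\frac{n(n+1)}2, \tag{1.1}$$
with equality on the left only for Laplace laws and on the right only for uniform laws. The $\Lambda_n$ are the roots of an explicit equation, and
$$\Lambda_2\approx1.57,\qquad \Lambda_n=\frac n2+\frac{\sqrt{2n}}{\pi}+O(1).$$

Firstly, we prove the lower bound for each class of $s$-concave densities, $s>-1/3$, which includes heavy-tailed laws. The proof uses the classical Riccati method. The new point is to compare two measures at points where the scale-free quantity $x^2/w(x)$ takes the same value.

Secondly, we prove that the upper bound holds when the density $\rho$ has $\rho^{-2/3}$ convex, and is reversed when $\rho^{-2/3}$ is concave. The proof rewrites the operator as a vibrating string, whose mass density is compared with a solution of $\ddot Y=Y^{-2}$.

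Thirdly, we transfer both results to all the weights of [9] built from monotonic functions.

Section 4 gives the consequences for GSA, and Section 5 treats examples. We do not consider multivariate inputs with dependent coordinates.

## 2. Background on the linear standard

Let $\mathcal P$ be the set of probability measures $\mu$ with finite variance $\sigma^2$ whose density $\rho=e^{-V}$ is positive and locally Lipschitz on an interval $(a,b)$, possibly unbounded, and zero outside. After a translation we assume that $\mu$ has mean 0. Set
$$q(x)=\int_x^b y\rho(y)\,dy,\qquad w=q/\rho .$$
The function $w$ is the weight $w_{\rm lin}$ of [9]. The function $q$ is positive and $C^1$, tends to 0 at $a$ and $b$, and has integral $\sigma^2$. Moreover
$$q'=-x\rho,\qquad w'=wV'-x\quad\text{a.e.} \tag{2.1}$$
Since $(\log q)'=-x/w$, the weight determines $\mu$.

Let $H^1$ be the space of locally absolutely continuous $f\in L^2(\mu)$ for which
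$$\mathcal E(f)=\int w f'^2\,d\mu=\int_a^b qf'^2\,dx$$
is finite. The self-adjoint operator associated with this form is $-L$, where $Lf=(qf')'/\rho=wf''-xf'$. Writing $\|\cdot\|$ for the norm of $L^2(\mu)$, we put
$$\lambda_n(\mu)=\inf_{\substack{F\subset H^1\\ \dim F=n+1}}\ \sup_{f\in F\setminus\{0\}}\frac{\mathcal E(f)}{\|f\|^2},\qquad n\ge0 .$$
These numbers are invariant under affine maps of the line. By the min-max principle, those that are smaller than $\sup_k\lambda_k$ are eigenvalues, and the spectrum is discrete when this supremum is infinite. Eigenfunctions are classical solutions of a linear differential equation, so their zeros are isolated.

For a positive continuous integrable function $M$ on $\mathbb R$, let $S_M$ be the operator on $L^2(M\,d\xi)$ associated with the form $\int\dot\varphi^2\,d\xi$ on its maximal domain. A dot denotes $d/d\xi$. Compactly supported Lipschitz functions form a core for this form. Indeed, one can truncate $\varphi$ to make it bounded, multiply by a cut-off at scale $R$ (at a cost $O(1/R)$ in energy), and mollify. Let $0=\kappa_1(M)\le\kappa_2(M)\le\cdots$ be the min-max values of $S_M$.

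The next lemma is a known intertwining (see [3, Theorem 3.2]), followed by a change of variable. We include the proof because $\rho$ need not be smooth.

**Lemma 2.1.** *Let $\mu\in\mathcal P$ and set*
$$\xi(x)=\int_0^x\frac{dy}{q(y)w(y)},\qquad Y=\frac{\rho^{1/3}}q .$$
*Then $\xi$ maps $(a,b)$ onto $\mathbb R$. Viewing $Y$ as a function of $\xi$, the restriction of $-L$ to centered functions is unitarily equivalent to $I+S_{Y^{-3}}$, and eigenfunctions correspond through $f\mapsto f'$. In particular*
$$\lambda_n(\mu)=1+\kappa_n(Y^{-3}),\qquad n\ge1,$$
*and $\lambda_1=1$ is a simple eigenvalue with eigenfunction $x$.*

*Proof.* For $x>0$ we have $1/(qw)=(1/q)'/x$. Hence, for $0<x_1<x$,
$$\xi(x)-\xi(x_1)\ge \frac1{xq(x)}-\frac1{x_1q(x_1)} .$$
This tends to infinity as $x\to b$, because $xq(x)\le\int_x^by^2\rho\to0$. The endpoint $a$ is treated in the same way.

Let $\partial:H^1\subset L^2(\mu)\to L^2(q\,dx)$ be the derivative. For compactly supported Lipschitz $\varphi$, put $\delta\varphi=-(q\varphi)'/\rho=x\varphi-w\varphi'$. The definition of weak derivatives says that $\delta^*=\partial$. Thus $\partial$ is closed, $\partial^*$ is the closure of $\delta$, and $-L=\partial^*\partial$. The kernel of $\partial$ consists of the constants, and its range is dense. By polar decomposition, $\partial^*\partial$ on centered functions is unitarily equivalent to $\partial\partial^*$.

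Since $(xq)'=q-x^2\rho$, an integration by parts gives
$$\|\delta\varphi\|^2=\int q\varphi^2\,dx+\int qw\,\varphi'^2\,dx=\int \varphi^2\,Y^{-3}d\xi+\int\dot\varphi^2\,d\xi .$$
So $\partial\partial^*=I+S_{Y^{-3}}$. Finally, the kernel of $S_{Y^{-3}}$ consists of the constants. ∎

Following Borell [4], we call $\rho$ (or $\mu$) *$s$-concave* if, on $(a,b)$, $\rho^s$ is concave when $s>0$, $\log\rho$ is concave when $s=0$, and $\rho^s$ is convex when $s<0$. These classes grow as $s$ decreases. For $s>-1/3$, every $s$-concave probability measure belongs to $\mathcal P$.

## 3. Main results on the spectrum

### 3.1. A sharp lower bound

For $s>-1/3$, let $\mu_s$ be the measure on $(-b_s,b_s)$ with density $\rho_s=e^{-V_s}$ and weight $w_s$ given by
$$\rho_s(t)=\frac{1+s}2\,(1-s|t|)_+^{1/s},\qquad w_s(t)=\frac{(1-s|t|)(1+(1+s)|t|)}{(1+s)(1+2s)} . \tag{3.1}$$
Here $b_s=1/s$ if $s>0$, and $b_s=\infty$ otherwise. The weight is computed in the Appendix. For $s=0$, powers $(1-sz)^{1/s}$ are read as $e^{-z}$. Thus $\mu_0$ is the Laplace law, $\mu_1$ is the triangular law, and $\mu_s$ is a two-sided Pareto law when $s<0$. Put
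$$\Lambda_n(s)=\lambda_n(\mu_s),\qquad \Lambda_\infty(s)=\sup_n\Lambda_n(s),\qquad \Lambda_n=\Lambda_n(0).$$

**Theorem 3.1.** *Let $s>-1/3$ and let $\mu$ be $s$-concave. Then*
$$\lambda_n(\mu)\ge\Lambda_n(s)\qquad\text{for all } n.$$
*If $n\ge2$ and $\Lambda_n(s)<\Lambda_\infty(s)$, equality holds only when $\mu$ is an affine image of $\mu_s$.*

Proposition 3.3 will show that $\Lambda_\infty(s)=\infty$ for $s\ge0$, so the condition $\Lambda_n(s)<\Lambda_\infty(s)$ is then automatic. The theorem rests on counting the zeros of solutions of the model equation
$$w_s(t)\,e''-t\,e'+\lambda e=0,\qquad |t|<b_s. \tag{3.2}$$

**Proposition 3.2.** *Let $s>-1/3$ and $\lambda>1$. Suppose that an even or odd solution $e\not\equiv0$ of (3.2) has exactly $N<\infty$ zeros. Then $\lambda_N(\mu)\ge\lambda$ for every $s$-concave $\mu$.*

*Proof. Step 1: comparison of the weights.* Set $A(x)=x^2/w(x)$ and $A_s(t)=t^2/w_s(t)$. By (2.1),
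$$\frac{xA'}{A}=2+A-xV'\quad\text{a.e.}, \tag{3.3}$$
and the same identity holds for $A_s$ and $V_s$. From (3.1) we get $tw_s'/w_s<2$. Hence $A_s$ is an increasing diffeomorphism from $(0,b_s)$ onto $(0,A_\infty)$, where
$$A_\infty=\infty\ \text{ if } s\ge0,\qquad A_\infty=\frac{1+2s}{|s|}>1\ \text{ if } s<0 .$$

Let $x\in(0,b)$ be a point where $\rho$ is differentiable and $A(x)<A_\infty$. Define $t$ by $A_s(t)=A(x)$. We claim that
$$p:=xV'(x)\ \le\ p_0:=tV_s'(t)=\frac t{1-st}.$$
Suppose that $p>p_0$. By $s$-concavity, for $z\ge0$,
$$\frac{\rho(x(1+z))}{\rho(x)}\le(1-spz)_+^{1/s}\le(1-sp_0z)_+^{1/s}=\frac{\rho_s(t(1+z))}{\rho_s(t)},$$
and the middle inequality is strict for small $z>0$. Multiply by $1+z$ and integrate over $z>0$. This gives $1/A(x)<1/A_s(t)$, a contradiction. The claim is proved, and (3.3) yields
$$xA'(x)\ge tA_s'(t)>0 .$$

So $A$ is increasing on each component of $\{x\in(0,b):A(x)<A_\infty\}$. Since $A(0)=0$, this set is a single interval $(0,b')$, and $A\ge A_\infty$ on $[b',b)$. On $(0,b')$, the map $T=A_s^{-1}\circ A$ is locally Lipschitz and satisfies
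$$xT'\ge T\ \text{ a.e.},\qquad \lim_{x\to0}\frac{T(x)}x=\gamma:=\sqrt{w_s(0)/w(0)} . \tag{3.4}$$

We check that $T$ maps $(0,b')$ onto $(0,b_s)$. This is clear if $b'<b$. If $b'=b=\infty$, it follows from $T\ge\gamma x$. If $b'=b<\infty$, then $(\log q)'=-A/x$ and $q(b-)=0$ force $A$ to be unbounded, so again $T\to b_s$.

*Step 2: monotonicity for the model.* Away from the zeros of $e$, the function $u(t)=te'(t)/e(t)$ satisfies, for $t>0$,
$$tu'=Q(u,A_s(t)),\qquad Q(u,A):=u(1-u)+A(u-\lambda). \tag{3.5}$$
For $A>0$, we have $Q(u,A)<0$ when $u\le0$ and when $1\le u\le\lambda$. At a positive zero of $e$, the function $u$ tends to $-\infty$ from the left and to $+\infty$ from the right.

Let $\psi=tu'$. It is negative near every positive zero of $e$. It is also negative near $t=0$. Indeed, if $e$ is even then $u\sim-\lambda A_s<0$. If $e$ is odd, then $e''(t)\sim(1-\lambda)e'(0)t/w_s(0)$, which gives $1-u\sim(\lambda-1)A_s/3$ and $\psi\sim-\frac23(\lambda-1)A_s$.

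Let $t_*$ be the first positive zero of $\psi$, or $t_*=b_s$ if there is none. Put $A_*=A_s(t_*-)$. We claim that:

- all zeros of $e$ lie in $(-t_*,t_*)$;
- $u>0$ just to the left of $t_*$, and $u_*=u(t_*-)$ is finite;
- if $A_*<\infty$, then $u_*>\lambda$ and $Q(u_*,A_*)=0$, so that
$$Q(u_*,A)=(A-A_*)(u_*-\lambda)\ge0\qquad\text{for }A\ge A_* . \tag{3.6}$$

Suppose first that $t_*<b_s$. Then $0\le\psi'(t_*)=A_s'(t_*)(u_*-\lambda)$. Since $Q(\lambda,A_*)<0$, we get $u_*>\lambda$. Hence $u>u_*$ just after $t_*$, and by (3.6) $u$ cannot return to the level $u_*$. So $e$ has no further zero.

Suppose now that $t_*=b_s$. Beyond the last zero of $e$, the function $u$ decreases, and we may assume $e>0$ there. Write $q_s=w_s\rho_s$, so that $(q_se')'=-\lambda\rho_se<0$. If $u\le0$ at some point, then $q_se'\le-\varepsilon<0$ near $b_s$. As $\int^{b_s}dt/q_s=\infty$, this contradicts $e>0$. So $u$ is positive and converges.

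If moreover $A_*<\infty$, then $b_s=\infty$ and $A_*=A_\infty>1$. Since $u$ converges, (3.5) forces $Q(u_*,A_*)=0$. The two roots of $Q(\cdot,A_*)$ have sum $1+A_*>2$. They lie on the same side of $[1,\lambda]$, because $Q$ is concave in $u$ and negative on that interval. Hence $u_*>\lambda$. The claims are proved.

*Step 3: transplantation.* Let $x_*=T^{-1}(t_*)$, with $x_*=b'$ if $t_*=b_s$. Define
$$v=u\circ T\ \text{ on }(0,x_*),\qquad v=u_*\ \text{ on }[x_*,b).$$
Define $v$ on $(a,0)$ by applying the same construction to the reflection of $\mu$. Call *poles* the $N$ points of $(a,b)$ that correspond to the zeros of $e$. They include 0 when $e$ is odd. Away from the poles and from 0, the function $v$ is locally absolutely continuous. At $x_*$ this holds because $v$ is continuous there and monotonic on each side.

On $(0,x_*)$, since $u'<0$, (3.4) and (3.5) give
$$xv'=u'(T)\,xT'\le Tu'(T)=Q(v,A).$$
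On $(x_*,b)$ we have $A\ge A_*$, so $xv'=0\le Q(v,A)$ by (3.6). The same holds on $(a,0)$. Thus $r=qv/x$ satisfies
$$r'+\frac{r^2}q+\lambda\rho=-\omega,\qquad \omega:=\frac q{x^2}\big(Q(v,A)-xv'\big)\ge0 .$$
For $f\in H^1$ and any compact interval $[\alpha,\beta]$ that avoids 0 and the poles, expanding the square gives
$$\int_\alpha^\beta(qf'^2-\lambda\rho f^2)=\int_\alpha^\beta\frac{(qf'-rf)^2}q+\int_\alpha^\beta\omega f^2+\big[rf^2\big]_\alpha^\beta .$$

Assume that $f$ vanishes at the poles. Near a pole $z$ we have $r=O(1/|x-z|)$ by (3.4), and $f^2=o(|x-z|)$ by the Cauchy–Schwarz inequality. If 0 is not a pole, then $r=O(|x|)$ there. Finally, $r\ge0$ near $b$ and $r\le0$ near $a$. Summing over intervals that exhaust $(a,b)$, we obtain
$$\mathcal E(f)-\lambda\|f\|^2\ge\int_a^b\omega f^2\,dx\ge0 . \tag{3.7}$$
This holds on a subspace of codimension $N$, so $\lambda_N(\mu)\ge\lambda$. ∎

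*Proof of Theorem 3.1.* Suppose that a non-zero solution of (3.2) has $n+2$ zeros. Its restrictions to $n+1$ compact nodal intervals are test functions with disjoint interiors of supports and Rayleigh quotient $\lambda$. Therefore
$$\text{at least }n+2\text{ zeros}\ \Longrightarrow\ \Lambda_n(s)\le\lambda. \tag{3.8}$$

Take $\lambda=\Lambda_n(s)$. If $\lambda\le1$, the inequality follows from Lemma 2.1. Otherwise, let $e$ be a non-zero solution with the parity of $n$. If $e$ had more than $n$ zeros, it would have at least $n+2$ by parity. These zeros are simple, so they would persist for a slightly smaller value of $\lambda$, contradicting (3.8). Thus $N\le n$, and Proposition 3.2 gives $\lambda_n(\mu)\ge\lambda$.

Now suppose that $n\ge2$ and $\lambda_n(\mu)=\lambda<\Lambda_\infty(s)$. Then $\lambda>1$, because the eigenvalue 1 is simple. By the inequality just proved, $\lambda<\sup_k\lambda_k(\mu)$, so $\lambda_0(\mu),\dots,\lambda_n(\mu)$ are eigenvalues. Some non-zero combination $f$ of the corresponding eigenfunctions vanishes at the $N\le n$ poles.

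Since $\mathcal E(f)\le\lambda\|f\|^2$, (3.7) shows that $f$ is an eigenfunction for $\lambda$ and that $\omega f^2=0$. Its zeros are isolated, so $\omega=0$ a.e. On $(0,x_*)$ this means $xT'=T$, that is, $T(x)=\gamma x$.

If $t_*<b_s$, then $A>A_*$ just after $x_*$, and $\omega>0$ there by (3.6). So $t_*=b_s$ and $\gamma b'=b_s$. If $b'<b$, then $A_\infty<\infty$ and $b_s=\infty$, which is incompatible with $\gamma b'=b_s$. So $b'=b$, and
$$w(x)=\gamma^{-2}w_s(\gamma x)\quad\text{on }(0,b).$$
The same holds on $(a,0)$, with the same $\gamma$. Since the weight determines the measure, $\mu$ is a dilation of $\mu_s$. ∎

### 3.2. The optimal constants

**Proposition 3.3.** *(i) For every $s>-1/3$ we have $\Lambda_2(s)>1$. Moreover, $\Lambda_\infty(s)=\infty$ if $s\ge0$, and*
$$\Lambda_\infty(s)=\frac{(1+s)^2}{4|s|(1+2s)}\qquad\text{if }s<0 .$$

*(ii) Let $U$ be Tricomi's confluent hypergeometric function. The numbers $\Lambda_0<\Lambda_1<\cdots$ are the non-negative roots of*
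$$\lambda\,U(-\lambda,1,1)\,U(1-\lambda,2,1)=0 .$$
*They satisfy $\frac32\le\Lambda_2\le\frac85$ and $\Lambda_n=\frac n2+\frac{\sqrt{2n}}\pi+O(1)$.*

*Proof.* Part (ii) is proved in the Appendix. For (i), let $\Lambda_*$ be the announced value of $\Lambda_\infty(s)$. For $s<0$ it equals $(1+A_\infty)^2/(4A_\infty)>1$.

Let $1<\lambda<\Lambda_*$. Take $\theta=\lambda+1$ if $s\ge0$, and $\theta=(1+A_\infty)/2$ if $s<0$. Then $Q(\theta,A_s(t))>0$ near $b_s$, so $u$ cannot cross $\theta$ downwards there. Hence $e$ has finitely many zeros. Proposition 3.2, applied to $\mu_s$, gives $\Lambda_\infty(s)\ge\lambda$.

Let $s<0$ and $\lambda>\Lambda_*$. For some $\varepsilon>0$ and all large $t$, we have $Q(u,A_s(t))\le-\varepsilon(1+u^2)$ for every $u$. Then $(\arctan u)'\le-\varepsilon/t$ between zeros, so $e$ has infinitely many zeros. By (3.8), $\Lambda_\infty(s)\le\lambda$.

Finally, $\Lambda_\infty(s)>1$ and the eigenvalue 1 is simple, so $\Lambda_2(s)>1$. ∎

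As $s\downarrow-1/3$, we have $\Lambda_\infty(s)\to1$. So for $s\le-1/3$, the infimum of every $\lambda_n$, $n\ge1$, over the $s$-concave measures of $\mathcal P$ is 1. The range of $s$ in Theorem 3.1 is therefore optimal. The value $\Lambda_2\approx1.57$ is a numerical evaluation of the root in (ii), and no proof uses it.

### 3.3. A sharp upper bound

For the uniform law on $(-1,1)$ we have $w=(1-x^2)/2$. The eigenfunctions are the Legendre polynomials, and $\lambda_n=n(n+1)/2$.

**Theorem 3.4.** *Let $\mu\in\mathcal P$ and put $h=\rho^{-2/3}$ on $(a,b)$.*

- *If $h$ is convex, then $\lambda_n(\mu)\le n(n+1)/2$ for all $n$.*
- *If $h$ is concave, then $\lambda_n(\mu)\ge n(n+1)/2$ for all $n$.*

*In either case, equality holds for some $n\ge2$ if and only if $h$ is affine, and it then holds for all $n$.*

*Proof. Step 1: an equation for $Y$.* We use the notation of Lemma 2.1. We have $Y=h^{-1/2}/q$ and $dx=q^2h^{3/2}d\xi$. Let $h'$ be the right derivative of $h$, and let $Z$ be the right derivative of $Y$ with respect to $\xi$. Using $q'=-xh^{-3/2}$, we find
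$$Z=xh^{-1/2}-\tfrac12\,qh' .$$
Differentiate again, in the sense of measures. The two terms $\pm\frac12xh^{-3/2}h'\,dx$ cancel, and $h^{-1/2}dx=Y^{-2}d\xi$. Hence
$$dZ=Y^{-2}\,d\xi-\tfrac12\,q\,dh' . \tag{3.9}$$
So $\ddot Y\le Y^{-2}$ when $h$ is convex, and $\ddot Y\ge Y^{-2}$ when $h$ is concave.

Next, $Y\to\infty$ at both ends. Indeed, $\rho$ is monotonic near $b$. If it is non-decreasing there, the claim follows from $q\to0$. If it is non-increasing, put $J(x)=\int_x^by^2\rho$. For $x$ near $b$ and any $R>0$, splitting the integral at $R$ gives
$$q(x)\le \tfrac12\rho(x)R^2+J(x)/R .$$
Choosing $R^3=J/\rho$, we get $Y\ge\frac23J^{-2/3}\to\infty$. The endpoint $a$ is similar. After translating $\xi$, we may assume that $Y$ attains its minimum $y_0>0$ at $\xi=0$.

*Step 2: comparison.* Let $Y_0$ solve $\ddot Y_0=Y_0^{-2}$ with $Y_0(0)=y_0$ and $\dot Y_0(0)=0$. Conservation of $\dot Y_0^2+2/Y_0$ gives
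$$G(Y_0(\xi))=|\xi|,\qquad G(y):=\int_{y_0}^y\Big(\frac2{y_0}-\frac2z\Big)^{-1/2}dz .$$
In particular $Y_0$ grows linearly. By (3.9), $Y_0$ is the function $Y$ of the uniform law on $(-c,c)$, where $c$ is defined by $4(2c)^{-1/3}/c=y_0$. Thus $1+\kappa_n(Y_0^{-3})=n(n+1)/2$.

Assume that $h$ is convex, so that $Z$ has no upward jump. Let $Z(\xi_1)>0$ and put $\xi_2=\sup\{\xi<\xi_1:Z(\xi)\le0\}$. This number is finite because $Y\to\infty$ at $-\infty$. We have $\xi_2<\xi_1$ and $Z(\xi_2)=0$, and $Z>0$ on $(\xi_2,\xi_1]$. On that interval,
$$d(Z^2)=\big(Z(\xi)+Z(\xi-)\big)\,dZ\le2ZY^{-2}d\xi=-d(2/Y).$$
Hence
$$Z(\xi_1)^2\le \frac2{Y(\xi_2)}-\frac2{Y(\xi_1)}\le\frac2{y_0}-\frac2{Y(\xi_1)} .$$
By reflection, the same bound holds almost everywhere on $\{Z<0\}$. So $G\circ Y$ is 1-Lipschitz on each component of $\{Y>y_0\}$. It is continuous and vanishes outside this set, in particular at 0. Therefore $G(Y(\xi))\le|\xi|$, that is, $Y\le Y_0$.

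Assume now that $h$ is concave. Then $Y$ is strictly convex, so $Z>0$ on $(0,\infty)$. The same computation gives $Z^2\ge2/y_0-2/Y$ there. Hence $G(Y(\xi))\ge\xi$ for $\xi>0$, and by reflection $Y\ge Y_0$ on $\mathbb R$.

Each $\kappa_n(M)$ is a min-max over compactly supported Lipschitz functions, so it is non-increasing in $M$. Both inequalities of the theorem now follow from Lemma 2.1.

*Step 3: equality.* If $h$ is affine, both inequalities hold. Otherwise $Y\not\equiv Y_0$ by (3.9). Call the two densities $Y^{-3}$ and $Y_0^{-3}$, in the appropriate order, $M_1\ge M_2$. In both cases $S_{M_2}$ has discrete spectrum, by Step 2. Let $F$ be the span of its first $n$ eigenfunctions, where $n\ge2$.

We have $F\subset L^2(M_1)$. If $M_2=Y_0^{-3}$, the elements of $F$ are derivatives of polynomials in $x\in(-c,c)$, hence bounded. If $M_1=Y_0^{-3}$, use $\varphi^2=O(|\xi|)$ and $M_1=O(|\xi|^{-3})$ at infinity.

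For $\varphi\in F\setminus\{0\}$,
$$\int\dot\varphi^2\le\kappa_n(M_2)\int\varphi^2M_2\le\kappa_n(M_2)\int\varphi^2M_1 .$$
If the first inequality is an equality, then $\varphi$ is an eigenfunction and has isolated zeros. Since $\kappa_n(M_2)>0$, the second inequality is then strict. As $F$ is finite-dimensional, $\kappa_n(M_1)<\kappa_n(M_2)$. ∎

If $\rho$ is log-concave, then $h=e^{2V/3}$ is convex, and it is affine only when it is constant. Together with Theorem 3.1, this proves (1.1) and its equality cases.

The exponent $-2/3$ is optimal. For $s<-2/3$, the density proportional to $x^{1/s}$ on $(1,2)$ is $s$-concave and has $h$ strictly concave. So $\lambda_n>n(n+1)/2$ for every $n\ge2$.

**Example 3.5.** Up to affine maps, the non-uniform equality cases in Theorem 3.4 are the truncated Pareto laws $\rho\propto x^{-3/2}$ on $(\alpha^2,\beta^2)$, where $0<\alpha<\beta<\infty$. Their spectrum can be checked directly. With $t=\sqrt x$, the mean is $\alpha\beta$, the weight is $2t^2(\beta-t)(t-\alpha)$, and
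$$2L\,t^k=-k(k-1)\,t^k+(\alpha+\beta)\,k(k-2)\,t^{k-1}+\alpha\beta\,k(3-k)\,t^{k-2}.$$
So $-L$ is triangular on the span of $1,t^2,t^3,\dots$, with diagonal entries $0,1,3,6,\dots$. Polynomial eigenbases that skip one degree are familiar from the theory of exceptional orthogonal polynomials [7].

### 3.4. Beyond the linear standard

Let $\mu\in\mathcal P$, and let $g\in L^2(\mu)$ be centered, with $g'$ positive and locally Lipschitz. The weight of [9, Theorem 3.1] is
$$w_g(x)=-\frac1{g'(x)\rho(x)}\int_a^xg\rho .$$

**Corollary 3.6.** *The operator associated with $(\mu,w_g)$ is unitarily equivalent to the operator $L$ of the law $\tilde\mu$ of $g(X)$, where $X\sim\mu$. Hence Theorems 3.1 and 3.4 apply to it, with the hypotheses placed on $\tilde\mu$.*

*Proof.* Let $\tilde q$ be the function $q$ of $\tilde\mu\in\mathcal P$. Then $w_g\,\rho\, g'=\tilde q\circ g$. So the unitary map $\phi\mapsto\phi\circ g$ satisfies $\int w_g\,((\phi\circ g)')^2d\mu=\int\tilde q\,\phi'^2$. ∎

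In [9], data-driven weights are built by taking for $g$ an estimate of a monotonic main effect. The spectrum then depends only on the distribution of the values of $g$.

## 4. Link with global sensitivity analysis

From now on, $X_i$ has law $\mu_i\in\mathcal P$, variance $\sigma_i^2$ and Stein kernel $w_i$. We assume that $f(X)\in L^2$, that $f$ is locally absolutely continuous in each variable, and that each $\nu_i$ is finite.

### 4.1. A two-sided stability estimate

Define
$$\ell_i=\sigma_i^{-2}\,\mathbb E\Big[\mathbb E\big[w_i(X_i)\partial_if(X)\mid X_{-i}\big]^2\Big],\qquad \Delta_i=\min_v\ \mathbb E\big[w_i(X_i)\,(\partial_if(X)-v(X_{-i}))^2\big].$$
Since $\mathbb E\,w_i(X_i)=\sigma_i^2$, we have $\Delta_i=\nu_i-\ell_i$. The number $\Delta_i$ is the squared energy distance from $f$ to the models that are affine in $x_i$.

**Proposition 4.1.** *If $\mu_i$ is $s$-concave with $s>-1/3$, then*
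$$\Big(1-\frac1{\Lambda_2(s)}\Big)\Delta_i\ \le\ \nu_i-D_i\ \le\ \Delta_i ,$$
*and the constant on the left is the best possible over this class. In particular, for a log-concave input,*
$$\ell_i\le D_i\le\tfrac13\,\ell_i+\tfrac23\,\nu_i .$$

*Proof.* Fix $x_{-i}$ and write the section of $f$ as $\phi=c_0+c_1x+\chi$, where $x$ is the centered input and $\chi$ is orthogonal to affine functions in $L^2(\mu_i)$. As $x$ is an eigenfunction with eigenvalue 1, we have $c_1=\sigma_i^{-2}\int w_i\phi'\,d\mu_i$ and
$$\operatorname{Var}\phi=c_1^2\sigma_i^2+\|\chi\|^2,\qquad \mathcal E(\phi)=c_1^2\sigma_i^2+\mathcal E(\chi).$$
By Theorem 3.1, $0\le\|\chi\|^2\le\mathcal E(\chi)/\Lambda_2(s)$. Integrating over $x_{-i}$ gives $0\le D_i-\ell_i\le\Delta_i/\Lambda_2(s)$, which is the claim. For optimality, take $\mu_i=\mu_s$ and let $f=\chi(x_i)$ nearly minimize the Rayleigh quotient. The last statement follows from $\Lambda_2\ge3/2$. ∎

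The inequality $\ell_i\le D_i$ is a conditional form of Cacoullos' bound [5]. For Pearson laws, the one-variable upper bound with their own $\lambda_2$ appears in [1]. What is new is the optimal constant for a whole nonparametric class. It gives a converse to [9, Proposition 4.2]: for log-concave inputs, the gap $\nu_i-D_i$ and the distance $\Delta_i$ agree within a factor 3.

### 4.2. Poincaré chaos expansions

Suppose that all inputs are log-concave. By Theorem 3.1 and Proposition 3.3, each operator has discrete spectrum $(\lambda_{i,k})_k$. So an orthonormal eigenbasis exists, even when the support is unbounded or $w_i$ vanishes at the boundary. Let $c_\alpha$, $\alpha\in\mathbb N^d$, be the coefficients of $f$ in the product basis, and put $D_{i,k}=\sum_{\alpha_i=k}c_\alpha^2$.

**Proposition 4.2.** *For all $i$ and all $n\ge1$,*
$$0\le D_i-\sum_{k=1}^nD_{i,k}\le\frac1{\Lambda_{n+1}}\Big(\nu_i-\sum_{k=1}^n\lambda_{i,k}D_{i,k}\Big).$$
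*Moreover, in every dimension $d$,*
$$\sum_{i=1}^d\nu_i-\operatorname{Var}f(X)\ge\Big(1-\frac1{\Lambda_2}\Big)\min_{z\in\mathbb R^d}\sum_{i=1}^d\mathbb E\big[w_i(X_i)(\partial_if(X)-z_i)^2\big].$$
*Equality is attained in each bound involving a $\Lambda_k$, for Laplace inputs and a suitable non-affine $f$.*

*Proof.* Parseval's identity gives $D_i=\sum_{k\ge1}D_{i,k}$ and $\nu_i=\sum_{k\ge1}\lambda_{i,k}D_{i,k}$. The first statement follows from $\lambda_{i,k}\ge\Lambda_{n+1}$ for $k>n$.

For the second, put $\lambda_\alpha=\sum_i\lambda_{i,\alpha_i}$. The left-hand side equals $\sum_{|\alpha|\ge2}(\lambda_\alpha-1)c_\alpha^2$, and the minimum equals $\sum_{|\alpha|\ge2}\lambda_\alpha c_\alpha^2$. For $|\alpha|\ge2$ we have $\lambda_\alpha\ge\min(2,\Lambda_2)=\Lambda_2$.

Eigenfunctions of one Laplace input, of order $n+1$ and $2$ respectively, give equality. ∎

The largest possible truncation error at order $n$, per unit of $\nu_i$, is $1/\lambda_{i,n+1}$. By (1.1), it lies between $2/((n+1)(n+2))$ and $1/\Lambda_{n+1}\sim2/n$. In this sense the uniform law is the easiest log-concave input for the expansion, and the Laplace law is the hardest.

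## 5. Applications

**The laws tabulated in [9].** The uniform, exponential and normal laws, and all their truncations, satisfy (1.1). The generalized Cauchy density $(1+x^2)^{-\beta}$ is $s$-concave with $s=-1/(2\beta)$, and the Pareto density $x^{-\alpha-1}$ is $s$-concave with $s=-1/(\alpha+1)$. Theorem 3.1 therefore applies when $\beta>3/2$ and $\alpha>2$, which are exactly the conditions for finite variance. The resulting bounds do not depend on the truncation interval.

**The flood model.** The eight inputs of the flood model in [9] are truncated Gumbel, truncated normal, triangular or uniform. All are log-concave, so Section 4 applies to each of them. The five triangular inputs are symmetric, so they minimize every eigenvalue among concave densities. The uniform input maximizes every eigenvalue.

**A toy model.** For a standard Laplace input and $f(x)=x^2$, we have $D=20$, $\nu=32$ and $\ell=0$. Proposition 4.1 lowers the upper bound on $D$ from $32$ to $64/3\approx21.3$.

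## Appendix. Computations for the model measures

**The weight $w_s$.** For $t>0$ we have $\rho_s(t+y)/\rho_s(t)=\big(1-sy/(1-st)\big)_+^{1/s}$. Also
$$\int_0^\infty(1-sz)_+^{1/s}dz=\frac1{1+s},\qquad\int_0^\infty z(1-sz)_+^{1/s}dz=\frac1{(1+s)(1+2s)} .$$
Hence
$$w_s(t)=\frac{t(1-st)}{1+s}+\frac{(1-st)^2}{(1+s)(1+2s)},$$
which is (3.1).

**The eigenvalue equation for $s=0$.** For $t>0$ and $y=1+t$, equation (3.2) is Laguerre's equation $ye''+(1-y)e'+\lambda e=0$. The solution $U(-\lambda,1,y)$ has polynomial growth, and any independent solution grows like $e^yy^{-\lambda-1}$ [13, §13.2]. So only multiples of $U$ are square integrable against $e^{-y}$ at infinity.

Each eigenspace splits into even and odd parts. Odd eigenfunctions correspond to $U(-\lambda,1,1)=0$, and even ones to the vanishing at $y=1$ of
$$\partial_yU(-\lambda,1,y)=\lambda\,U(1-\lambda,2,y).$$
The two conditions cannot hold together, so the eigenvalues are simple.

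**Bounds on $\Lambda_2$.** The functions $1$, $t$ and $t^2-2$ are orthogonal both in $L^2(\mu_0)$ and for $\mathcal E$. The last one has energy 32 and squared norm 20. Hence $\Lambda_2\le8/5$.

For the lower bound, let $q$ and $w=1+|t|$ be those of $\mu_0$. On $(0,\infty)$, the positive function $k(t)=t/\sqrt{1+t}$ satisfies
$$-\frac{(qwk')'}q=-(1+t)k''-(1-t)k'=\Big(\frac12+\frac1{4(1+t)}\Big)k .$$
Let $\varphi$ be Lipschitz and compactly supported, with $\varphi(0)=0$. Expanding $\int qw\,(\varphi'-\varphi k'/k)^2\ge0$ on $(0,\infty)$, and arguing symmetrically on $(-\infty,0)$, gives
$$\int qw\,\varphi'^2\ge\frac12\int q\varphi^2 .$$
So $\kappa_2\ge1/2$, and $\Lambda_2\ge3/2$ by Lemma 2.1.

**Asymptotics of $\Lambda_n$.** Let $m\ge2$ be an integer. By [17, Theorem 8.9.2], the zeros $y_j$ of the $m$-th Laguerre polynomial that lie in a fixed bounded interval satisfy $2\sqrt{my_j}=j\pi+O(1)$. So this polynomial has $m-\frac2\pi\sqrt m+O(1)$ zeros in $(1,\infty)$.

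By Sturm's separation theorem, the even solution of (3.2) with $s=0$ and $\lambda=m$ has
$$N_m=2m-\frac4\pi\sqrt m+O(1)$$
zeros. Proposition 3.2 and (3.8) give $\Lambda_{N_m-2}\le m\le\Lambda_{N_m}$. Since $\Lambda_n$ is increasing in $n$, inverting this relation gives $\Lambda_n=n/2+\sqrt{2n}/\pi+O(1)$. ∎
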